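\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Mark}{\textsf{Mark}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\polylog}{polylog}

\title{Sketching Hitting Distributions:\\ A Near-Linear Sparsifier and Three Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
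A Markov chain with a given start distribution assigns a \emph{hitting distribution} to every nonempty set of states: the law of the state at which the walk first enters the set. We prove that every irreducible chain on $n$ states, with a given start distribution, has a reweighting with $\tilde O(n/\eps^2)$ transitions that preserves all of these distributions to within $\eps$ in $\ell_1$. The hidden factor is polylogarithmic in $n$ alone. The chain need not be reversible, and its transition probabilities and hitting times are unrestricted.

We give three applications. (i) For $n^{-1/2}\le\eps\le1/25$, sketching a Markov chain choice model with $\ell_1$-error $\eps$ takes $\tilde\Theta(n/\eps^2)$ bits, whereas general Random Utility Models need $\Omega(n^2)$ bits at small constant error. (ii) The intersection profile of the set of items visited in such a model is preserved within a factor $1\pm\eps$ by a model with $\tilde O(n/\eps^2)$ transitions. (iii) Markov chains with latent states need $\tilde\Theta(n^2)$ states to approximate every Random Utility Model on $n$ items within a small constant error.

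The main tool is a bound, uniform over all stopping times, on how much stopping a walk can bias the transition through which it enters a state. Our results concern size; we make no claim about construction time.
\end{abstract}

\section{Introduction}

A choice model specifies, for each slate $S$ of items, a distribution over the item selected from $S$. There are exponentially many slates, so it is natural to ask how many bits are needed to approximate all these distributions. For Random Utility Models (RUMs), Chierichetti, Giacchini, Kumar, Panconesi, Tani and Tomkins~\cite{cgkptt26} showed that $\Omega(n^2)$ bits are needed even to approximate the winning probabilities of one item. They traced the obstruction to the \emph{intersection profile} $S\mapsto\Pr[T\cap S\ne\varnothing]$ of a random set $T$. From the same source they derived quadratic bounds for coverage functions and vertex neighborhoods, which separate these objects from edge cuts.

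This leaves open whether the obstruction occurs in the structured models that are used in practice. The question has content only for models with quadratically many parameters, and a leading example is the Markov chain choice model of Blanchet, Gallego and Goyal~\cite{bgg16}. Here a customer walks on the items and buys the first one that belongs to the slate. The model is a RUM~\cite{b16}, and its queries resemble neighborhood queries, since they ask how a random trajectory meets a set of vertices. It is also a weighted graph, so one may hope to sparsify it.

We show that it can always be sparsified to nearly linear size, with the optimal dependence on the error up to logarithmic factors.

\subsection{A Sparsifier for Hitting Distributions}

Let $P$ be an irreducible transition matrix on $n$ states and let $\lambda$ be a start distribution. For a nonempty set $S$, let $R_S$ be the law of the first state of $S$ that the walk visits. This is also called the harmonic measure on $S$. Throughout, $\polylog n$ denotes a bound $O(\log^c n)$ with absolute constants, and $\tilde O$, $\tilde\Theta$ hide only such factors.

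\begin{theorem}\label{thm:main}
For every irreducible $P$, every $\lambda$ and every $\eps\in(0,1)$, there is an irreducible transition matrix $\tilde P$ with $\tilde O(n/\eps^2)$ nonzero entries whose hitting distributions from $\lambda$ satisfy
\[
\|\tilde R_S-R_S\|_1\le\eps\qquad\text{for every nonempty set of states } S.
\]
Moreover, $\tilde P$ uses only transitions of $P$ and has the same stationary distribution.
\end{theorem}

Thus one sparse chain approximates the $\lambda$-average of the solution of every Dirichlet problem, for all boundaries and all bounded boundary values. In particular, it preserves the expected revenue of every assortment, for all prices in $[0,1]$, to within $\eps$.

The sparsifier must depend on $\lambda$, and spectral approximation does not suffice. To see both points, start the walk on the complete graph at a vertex $x$ and let $S$ consist of all other vertices. Any chain in which $x$ has $o(n)$ out-neighbors has $\ell_1$-error $2-o(1)$, however good an expander it is.

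In this example the query concentrates the walk on edges that are negligible in equilibrium. The first difficulty is to show that few edges can be made important in this way, although there are $2^n$ queries. We prove that there are weights $q_{uv}$, of total $\polylog n$ into each state $v$, that dominate the way $v$ is entered under \emph{every} stopping time, up to one unit of slack shared among all states (Theorem~\ref{thm:dom}). The reason is that a walk forgets where it came from when trajectories merge, and it has only $\log n$ bits to forget.

The second difficulty is that a chain can operate on $\Theta(n)$ different time scales, and a single query can involve all of them. This happens already for a biased walk on a path. Contracting fast clusters, the usual remedy in sparsification, loses the state at which a cluster is entered, which is what we want to preserve. We use a heavy-path decomposition of the clusters and charge the error along an entire heavy path to one entropy inequality.

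\subsection{Applications}

\begin{enumerate}[label=(\roman*),wide=0pt]
\item \emph{Markov chain choice models.} For $n^{-1/2}\le\eps\le1/25$, the optimal $\ell_1$-sketch has $\tilde\Theta(n/\eps^2)$ bits (Theorem~\ref{thm:bits}). At constant accuracy, the $n^2$ parameters of the model therefore carry only $\tilde O(n)$ observable bits. The lower bound also shows that Theorem~\ref{thm:main} is tight up to logarithmic factors in this range.

\item \emph{Intersection profiles of walks.} The probability that a customer buys anything from $S$ is the intersection profile of the set of visited items. A model with $\tilde O(n/\eps^2)$ transitions preserves it within a factor $1\pm\eps$, however small it is, along with the distribution of the item bought (Theorem~\ref{thm:relative}). This sketch is proper, since it is again a Markov chain choice model.

\item \emph{Latent states.} With additional hidden states, a Markov chain can represent any RUM. We show that $\tilde\Theta(n^2)$ states are necessary and sufficient for $\ell_\infty$-error $0.02$ (Theorem~\ref{thm:latent}). A count of parameters would suggest that about $n$ states are enough.
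\end{enumerate}

\section{Related Work}

\paragraph{Sketching choice models.}
Chierichetti, Kumar and Tomkins~\cite{ckt21} approximate every RUM in $\ell_1$ by $O(n/\eps^2)$ permutations and prove a quadratic lower bound on the number of bits. The extension to $\ell_\infty$ in~\cite{cgkptt26} is related to bounds for itemset frequencies~\cite{lmtu16}. We know of no published subquadratic sketch for general Markov chain choice models.

\paragraph{Sparsifying graphs and random walks.}
Cut and spectral sparsifiers~\cite{bk96,st11,bss12} were extended to directed chains by Cohen et al.~\cite{ckpprsv17}, and Eulerian sparsifiers of linear size are now known~\cite{pszz26}. Singular-value approximation~\cite{appsv23} is a stronger notion that is preserved under products. Each of these notions allows a complete graph to be replaced by a sparse expander, so none implies Theorem~\ref{thm:main}. We use sparsification under linear constraints as a black box, in the form given by Lau, Wang and Zhou~\cite{lwz24}, which builds on~\cite{rr20,jrt24}. Splitting a directed graph into bipartite expanders and preserving degrees in each follows~\cite{ckpprsv17,appsv23}.

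\paragraph{Entropy and time scales.}
Bounding the information that a walk loses by a telescoping entropy is a familiar idea in the study of harmonic functions; see, e.g.,~\cite{bdky15}. It motivates Lemmas~\ref{lem:thin} and~\ref{lem:energy}. Our clusters are analogous to the metastable hierarchy of Freidlin and Wentzell~\cite{fw}, and heavy paths are due to Sleator and Tarjan~\cite{st83}.

\section{Background: Hitting Distributions and Scales}\label{sec:background}

Let $(X_t)_{t\ge0}$ be an irreducible chain on $V$, where $n=|V|$, with transition matrix $P$, start distribution $\lambda$ and stationary distribution $\pi$. We may assume that $n$ exceeds an absolute constant. An \emph{edge} is a pair $e=(u,v)$ with $u\ne v$ and $P_e>0$. Its \emph{weight} is $w_e=\pi_uP_e$. In sums over edges, $u$ always denotes the tail and $v$ the head. For a vector $f$ indexed by pairs of states, put $f_{\to v}=\sum_uf_{uv}$.

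Let $\tau_S=\min\{t\ge0:X_t\in S\}$, so that $R_S$ is the law of $X_{\tau_S}$. Let $G_S(u)$ be the expected number of visits to $u$ strictly before $\tau_S$, and let $G_S^x(u)$ be the same quantity for the walk started at $x$. We write $\tau_b$ and $G_b$ when $S=\{b\}$. The expected number of traversals of $e$ by time $\tau_S$ is $G_S(u)P_e$.

We use the following facts about the commute time $H(x,x')=\E_x\tau_{x'}+\E_{x'}\tau_x$; see~\cite[Chapter 2]{af}. It is a metric. A trip from $x$ to $x'$ and back visits $u$ an expected $\pi_uH(x,x')$ times. An excursion from $x$ visits $u$ an expected $\pi_u/\pi_x$ times, and it reaches $x'\neq x$ with probability $1/(\pi_xH(x,x'))$.

\begin{definition}[Clusters and scales]
Let $N=n^{20}$. For $j\in\mathbb Z$, the \emph{level-$j$ cluster} $K_j(x)$ is the component of $x$ in the graph of edges of weight at least $N^{-j}$, ignoring directions. Let $\ell(x,x')$ be the least $j$ with $x'\in K_j(x)$, where $\ell(x,x)=-\infty$, and let $\ell(x,S)=\min_{x'\in S}\ell(x,x')$. The \emph{scale} of an edge $(u,v)$ is $\ell(u,v)$.
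\end{definition}

The function $\ell$ satisfies the ultrametric inequality, and fewer than $n$ scales occur. An edge of scale at least $j$ has weight less than $N^{1-j}$.

\begin{lemma}\label{lem:basic}
For all states $x,x',u$, nonempty sets $S$ and integers $j$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $H(x,x')\le nN^{\ell(x,x')}$, and the edges of scale at least $j$ have total weight at most $n^2N^{1-j}$;
\item $G^x_S(u)\le\pi_u\,nN^{\min\{\ell(x,S),\,\ell(u,S)\}}$;
\item $|G_S(x)/\pi_x-G_S(x')/\pi_{x'}|\le nN^{\ell(x,x')}$;
\item the walk from $x$ leaves $K_j(x)$ by time $\tau_{x'}$ with probability at most $n^3N^{\ell(x,x')-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An excursion from $u$ reaches $v$ with probability at least $P_{uv}$, so $H(u,v)\le1/w_{uv}$. The triangle inequality gives the first claim in (a), and the second is immediate. For (b), use $G^x_S(u)\le\pi_uH(x,x')$ for $x'\in S$, together with $G_S^x(u)\le G_S^u(u)$. For (c), a visit to $x$ before $\tau_S$ either precedes $\tau_{x'}$ or lies in an excursion from $x'$ that begins before $\tau_S$. Hence $G_S(x)\le\pi_xH(x,x')+G_S(x')\pi_x/\pi_{x'}$, and the same holds with $x,x'$ exchanged. For (d), the edges leaving $K_j(x)$ have scale at least $j+1$, and an edge $e$ is traversed at most $w_eH(x,x')$ times in expectation by time $\tau_{x'}$.
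\end{proof}

\begin{definition}[Pivots]
The children of a cluster are its maximal proper subclusters. The \emph{pivot} of a singleton is its element. The pivot of any other cluster is the pivot of a largest child, with ties broken in a fixed way. For a state $b$, let $A_b$ be the largest cluster with pivot $b$.
\end{definition}

If $A_{b'}\subsetneq A_b$, then $A_{b'}$ has a sibling at least as large, so $|A_{b'}|\le|A_b|/2$. Hence each state lies in at most $1+\log_2n$ of the sets $A_b$. The set $A_b$ is partitioned into \emph{parts}: the singleton $\{b\}$ and the clusters $K_{\ell(x,b)-1}(x)$ for $x\in A_b\setminus\{b\}$. A part $Y\ne\{b\}$ is itself of the form $A_{b'}$. All $x\in Y$ have the same value of $\ell(x,b)$, which we denote by $\ell_Y$. Every edge entering or leaving $Y$ has weight less than $N^{1-\ell_Y}$.

Finally, we state two known results. A weighted undirected graph with degrees $d_a$ \emph{has gap $\gamma$} if, for every function $x$ on its vertices, its Laplacian form at $x$ is at least $\gamma\sum_ad_a(x_a-\bar x)^2$, where $\bar x$ is the degree-weighted mean.

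\begin{theorem}[\cite{kvv04}; see Theorem 2.5 of \cite{lwz24}]\label{thm:expander}
The edges of an unweighted graph on $n$ vertices can be partitioned into subgraphs with gap $\Omega(1/\log^2n)$ so that every vertex belongs to $O(\log n)$ of them.
\end{theorem}

\begin{theorem}[Theorem 1.2 of \cite{lwz24}]\label{thm:lwz}
Let $M_1,\dots,M_m$ be positive semidefinite $D\times D$ matrices with $\sum_iM_i\preceq I$, let $\mathcal H\subseteq\mathbb R^m$ be a subspace of codimension $O(D)$, and let $\delta\in(0,1)$. There is $s\in\mathbb R_{\ge0}^m$ with $O(D/\delta^2)$ nonzero entries such that $s-\mathbf 1\in\mathcal H$ and $\|\sum_i(s_i-1)M_i\|\le\delta$.
\end{theorem}

\section{How a Stopped Walk Enters a State}

Write $e_t=(X_{t-1},X_t)$. The \emph{flow} of a random set $\cM$ of positive times is the vector $\fl(\cM)_e=\E|\{t\in\cM:e_t=e\}|$. This section proves the following.

\begin{theorem}\label{thm:dom}
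For every irreducible chain and start distribution there is $q\in\mathbb R_{\ge0}^{V\times V}$, with $q_{\to v}\le\polylog n$ for all $v$, that has the following property. For every stopping time $\tau$ of finite mean there is $r\in\mathbb R^V_{\ge0}$ with $\sum_vr_v\le1$ such that the flow $f$ of $\{1,\dots,\tau\}$ satisfies
\[
f_{uv}\le q_{uv}\,(f_{\to v}+r_v)\qquad\text{for all }u,v.
\]
\end{theorem}

Returns to a state are easy to handle, so the issue is first visits. We will mark a set of times that is very likely to contain all first visits, and then discard marks in stages. The marks discarded at one stage satisfy an inequality of the desired form, and very few marks survive all stages.

\subsection{Thinning a Set of Marks}

A \emph{marked walk} is a copy of the chain, Markov with respect to a filtration $(\cF_t)$ that may include extra coin flips, together with a set $\cM$ of positive times such that $\{t\in\cM\}\in\cF_t$. We call such a set \emph{adapted}.

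\begin{lemma}\label{lem:thin}
Consider finitely many marked walks, with marks $\cM_x$ for $x\in\mathcal X$. Let $\Gamma(v,e)\ge0$ satisfy $\sum_e\Gamma(v,e)\le C$ for all $v$, where $C\geq1$. Suppose that in each walk, on the event $t\in\cM_x$,
\begin{equation}\label{eq:kernel}
\E\big[\,|\{t'\in\cM_x:t'>t,\ e_{t'}=e\}|\ \big|\ \cF_t\big]\le\Gamma(X_t,e).
\end{equation}
Then for every integer $B\geq1$ there are adapted sets $\cM'_x\subseteq\cM_x$ of size at most $B$, and one vector $q\ge0$ with $q_{\to v}\le B$ for all $v$, such that for all $x$ and $e=(u,v)$,
\[
\fl(\cM_x\setminus\cM'_x)_e\le2C\,q_e\,\fl(\cM_x)_{\to v}+|\mathcal X|(1+C)2^{-B}.
\]
The vector $q$ vanishes on pairs that are never marked.
\end{lemma}
\begin{proof}
Applying \eqref{eq:kernel} at the first mark gives $\E|\cM_x|\le1+C$. We define stopping times $\theta_0=0,\theta_1,\theta_2,\dots$ in all the walks together. Given $\theta_{i-1}$, let $g^{i,x}$ be the flow of the marks after $\theta_{i-1}$ in walk $x$. Put
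\[
M^i_e=\max_xg^{i,x}_e,\qquad q^i_e=M^i_e/M^i_{\to v},
\]
with $0/0=0$. In walk $x$, let $\theta_i$ be the first mark after $\theta_{i-1}$ at a state $v$ with $g^{i,x}_{\to v}<M^i_{\to v}/(2C)$, or $\infty$ if there is none.

Marks strictly between $\theta_{i-1}$ and $\theta_i$ occur only at states where this inequality fails. Their flow on $e$ is therefore zero or at most
\[
M^i_e=q^i_eM^i_{\to v}\le2Cq^i_e\,g^{i,x}_{\to v}\le2Cq^i_e\fl(\cM_x)_{\to v}.
\]
In every walk, the probability that $\theta_i<\infty$ and $X_{\theta_i}=v$ is at most $M^i_{\to v}/(2C)$. By \eqref{eq:kernel},
\[
M^{i+1}_e\le\frac1{2C}\sum_{v'}M^i_{\to v'}\Gamma(v',e),\qquad\text{so}\qquad\|M^{i+1}\|_1\le\tfrac12\|M^i\|_1 .
\]
Since $\|M^1\|_1\le|\mathcal X|(1+C)$, the marks after $\theta_B$ have flow at most $|\mathcal X|(1+C)2^{-B}$. Take $\cM_x'$ to be the finite times among $\theta_1,\dots,\theta_B$, and take $q=\sum_{i\le B}q^i$.
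\end{proof}

\subsection{The Marking Procedure}

Let $I=1+\lceil\log_2N^3\rceil$, and let $B=\Theta(\log^2n)$ with a sufficiently large constant. For each set $A=A_b$ with at least two states, we define a procedure $\Mark(A)$ by induction on $|A|$. A call begins at a time $t_0$ with $X_{t_0}\in A$, uses fresh coins, and ends at the first subsequent time $t_1\leq\infty$ at which the walk is outside $A$. We say that it is \emph{running} during $[t_0,t_1)$. It outputs an adapted set of at most $B$ times in $(t_0,t_1)$.

\paragraph{Phases.}
The \emph{phase} of the call is $-\infty$ until the walk is first at $b$. It then becomes the least integer $p_0$ with $N^{-p_0}\le\pi_b$. At each later visit to $b$, the current phase $p$ increases by one with probability $N^{-p}/\pi_b$. If we ignore the end of the call, a finite phase $p$ consists of a geometric number of excursions from $b$, with mean $\pi_bN^p$. It therefore traverses an edge $e$ an expected $w_eN^p$ times.

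\paragraph{Checkpoints.}
The \emph{checkpoints} of the call are the following times in $[t_0,t_1)$: the time $t_0$; the first visit to $b$; and every time at which the walk enters a part $Y\ne\{b\}$ while the phase belongs to
\begin{equation}\label{eq:phases}
\{-\infty,\ \ell_Y-1,\ \ell_Y,\ \ell_Y+1\}.
\end{equation}
At each checkpoint in a part $Y$ with $|Y|\ge2$, we call $\Mark(Y)$. The checkpoint $t_0$ has rank $I$. Every other checkpoint draws an independent rank in $\{0,\dots,I-1\}$, with $\Pr[\text{rank}\ge i]=2^{-i}$ for $i<I$.

\paragraph{Blocks and their marks.}
An \emph{$i$-block} is an interval $(t,t']$, where $t$ is a checkpoint of rank at least $i$ and $t'$ is the next such checkpoint, or $t_1$ if there is none. The marks of a $0$-block are the output of the call made at its left end, if any, together with its right end if that is a checkpoint.

For $i\ge1$, the \emph{candidates} of an $i$-block are the marks of the $(i-1)$-blocks inside it. Given the past, the law of the block and its candidates depends only on the state and phase at its left end. There are at most $4n$ such pairs, and we take them as the index set $\mathcal X$ in Lemma~\ref{lem:thin}. The marks of the $i$-block are the candidates that the lemma retains. The lemma is invoked once for each pair $(A,i)$, and we call the resulting vector $q^{A,i}$. The output of the call is the set of marks of its only $I$-block.

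\medskip
The next two lemmas justify this use of Lemma~\ref{lem:thin}.

\begin{lemma}\label{lem:count}
From any state and phase, the expected number of checkpoints remaining in a call is at most $N^3$.
\end{lemma}
\begin{proof}
Until the walk is at $b$, each new checkpoint follows an edge that leaves a part $Y\ne\{b\}$. By Lemma~\ref{lem:basic}(b), such an edge is traversed at most $N^{1-\ell_Y}\cdot nN^{\ell_Y}=nN$ times in expectation during this period. Afterwards, an edge entering a part $Y$ creates checkpoints only in the three finite phases of \eqref{eq:phases}, hence at most $3N^2$ in expectation. The total is at most $2+n^3N+3n^2N^2\le N^3$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For each $(A,i)$, the candidates of an $i$-block satisfy \eqref{eq:kernel} with $C=O(\log^4n)$.
\end{lemma}
\begin{proof}
Let $t$ be a candidate, and put $v=X_t$. Consider the calls running at time $t$ on sets $A'\subseteq A$. All these sets contain $v$. Since $t$ is a checkpoint of one of the calls, each of them either has a checkpoint at $t$ or has a subcall running at $t$. In both cases its phase has not changed since its last checkpoint, and the walk has stayed in one part. So the phase is one of at most four values determined by $A'$ and $v$. These are the values in \eqref{eq:phases}, or $p_0$ if $v$ is the pivot of $A'$.

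Let $t'>t$ be another candidate. It was created as the right end of a $0$-block. Follow the chain of blocks containing it, from that $0$-block to the given $i$-block. Each step of the chain either increases the index within a call, or passes from the $I$-block of a call to the $0$-block of its parent, which has the same left end. The time $t'$ is a mark of every block in the chain before the last, and the last block has left end less than $t$. Consider the first block in the chain whose left end is at most $t$. Its call is running at $t$, and for this call one of the following holds:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $t'$ is the first checkpoint after $t$;
\item for some $i'<I$, the time $t'$ is a mark of an $i'$-block whose left end has rank exactly $i'$, comes after $t$, and precedes every checkpoint after $t$ of rank greater than $i'$.
\end{enumerate}
If the call is the one on $A$, then $i'<i$ in (2), so all these marks have already been defined.

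For fixed $A'$ and $i'$, the expected number of blocks in (2) is at most one. For $i'<I-1$ this holds because a rank is as likely to equal $i'$ as to exceed it. For $i'=I-1$ it follows from Lemma~\ref{lem:count}. Each block has at most $B+1$ marks.

Given $\cF_t$, the flow of the times in (1) or (2) depends only on $A'$, $i'$, $v$ and the phase of that one call. Let $\Gamma(v,\cdot)$ be the sum of these flows over all $A'$, $i'$ and possible phases. Its total mass is at most $4(1+\log_2n)(1+I(B+1))=O(\log^4n)$.
\end{proof}

From now on we run $\Mark(V)$ from time $0$.

\begin{lemma}\label{lem:miss}
For each $v$, the probability that $\tau_v\ge1$ and that $\tau_v$ is not a mark of any $0$-block is at most $1/(2n^2)$.
\end{lemma}
\begin{proof}
Say that a call running at time $\tau_v$ \emph{fails} if the current stay of the walk in the part containing $v$ did not begin at a checkpoint. Suppose that $\tau_v\geq1$ and no call fails. Take the innermost running call that began strictly before $\tau_v$. Its part containing $v$ is either $\{v\}$ or has a call beginning at $\tau_v$. In both cases $\tau_v$ is a checkpoint other than $t_0$, and so it is a mark of a $0$-block.

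Fix $A=A_b\ni v$. A call on $A$ cannot fail if $v=b$. Otherwise let $Y$ be the part of $v$. Some edge at $b$ has weight at least $N^{-\ell_Y}$, so $\ell_Y\ge p_0$. A failure requires one of two events. The first is that $Y$ is entered in a finite phase $p\le\ell_Y-2$. This has probability at most
\[
\sum_{p\le\ell_Y-2}n^2N^{1-\ell_Y}N^p\le2n^2/N .
\]
The second is that phase $\ell_Y+1$ ends without a visit to $v$. Each of its excursions is the last with probability $N^{-\ell_Y-1}/\pi_b$, and reaches $v$ with probability $1/(\pi_bH(b,v))$. The second event thus has probability at most $N^{-\ell_Y-1}H(b,v)\le n/N$.

Successive calls on $A$ are separated by exits from $A$. If $A$ is a level-$j$ cluster, Lemma~\ref{lem:basic}(a,b) bounds the expected number of exits by time $\tau_v$ by $n^2N^{-j}\cdot nN^j=n^3$. Summing over calls and sets $A$, the probability of a failure is at most $(1+\log_2n)(1+n^3)\cdot3n^2/N\le1/(2n^2)$.
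\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Every time in $\{1,\dots,\tau\}$ belongs to at least one of four classes. We bound the flow of each class on $e=(u,v)$.

\emph{Returns to a previously visited state.} Let $q^{\rm ret}_e$ be the probability that an excursion from $v$ ends with $e$. At most $\lambda_v+f_{\to v}$ excursions from $v$ begin before $\tau$, in expectation. The flow is at most $q_e^{\rm ret}(f_{\to v}+\lambda_v)$.

\emph{First visits that are never marked.} By Lemma~\ref{lem:miss}, the flow is at most $1/(2n^2)$.

\emph{The output of $\Mark(V)$.} Let $\nu$ be the flow of the entire output. It does not depend on $\tau$, and $\|\nu\|_1\le B$. We write $\nu_e=q^{\rm out}_e\nu_{\to v}$, where $q^{\rm out}_{\to v}\le1$.

\emph{Candidates discarded at some stage $(A,i)$.} These lie in blocks whose left end is less than $\tau$. Whether a block is of this kind is known at its left end, so we may add up the bound of Lemma~\ref{lem:thin} over these blocks. The blocks of one stage are disjoint. Their candidates at $v$ up to time $\tau$ therefore number at most $f_{\to v}$ in expectation. Let $r_v^{A,i}$ be the expected number of their candidates at $v$ after $\tau$. Such candidates lie in a single block, and exist only if $X_\tau\in A$. Applying \eqref{eq:kernel} at the first of them gives
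\[
\sum_vr^{A,i}_v\le(1+C)\Pr[X_\tau\in A].
\]
The flow discarded at this stage is at most $2Cq_e^{A,i}(f_{\to v}+r_v^{A,i})$, plus $4n(1+C)2^{-B}$ per block. The recursion has depth at most $1+\log_2n$, so by Lemma~\ref{lem:count} the expected number of blocks over all stages is $n^{O(\log n)}$. By the choice of $B$, the additive terms total at most $1/(2n^2)$.

Altogether $f_e\le\hat q_e(f_{\to v}+\hat r_v)$, where
\[
\hat q_e=\frac1n+q^{\rm ret}_e+q^{\rm out}_e+2C\sum_{A,i}q_e^{A,i},\qquad
\hat r_v=\frac1n+\lambda_v+\nu_{\to v}+\sum_{A,i}r_v^{A,i}.
\]
The vector $\hat q$ does not depend on $\tau$, and $q^{A,i}_{\to v}=0$ unless $v\in A$. Each state lies in $O(\log n)$ sets $A$. Hence there is $L=\polylog n$, $L\ge1$, that bounds all $\hat q_{\to v}$ as well as $\sum_v\hat r_v$. Take $q=L\hat q$ and $r=\hat r/L$.
\end{proof}

\section{A Near-Linear Sparsifier}

We now prove Theorem~\ref{thm:main}. If $\eps<n^{-1/2}$ we can take $\tilde P=P$, so assume $\eps\ge n^{-1/2}$. We compare the flow of each query with a few fixed reference flows, and we sparsify with respect to those.

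\subsection{An Entropy Bound}

Let $S$ be a nonempty set, with flow $f_e=G_S(u)P_e$. Let $W$ be a set of edges and let $m\in\mathbb R^V_{\ge0}$ be a \emph{reference}, with flow $\mu_e=m(u)P_e$. The \emph{energy} of $S$ on $W$ is
\[
\cE_S(W,m)=\min_{z\in\mathbb R_{\ge0}^V}\ \sum_{e\in W}\big(\sqrt{f_e}-\sqrt{z_v\mu_e}\big)^2 .
\]
It measures how far $f$ is from being proportional to $\mu$ on the edges into each state. If $W$ is split into subsets, their energies sum to at most that of $W$.

\begin{lemma}\label{lem:energy}
Suppose that $m(v)\ge(mP)(v)$ for all $v\notin S$, and that $f_e\le\mu_e$ on $W$. Let $M=\sum_{e\in W}\mu_e$, and let $p$ be the probability that the walk traverses an edge of $W$ by time $\tau_S$. Then $\cE_S(W,m)\le p\,(1+\ln(M/p))$, where the right side is $0$ if $p=0$.
\end{lemma}
\begin{proof}
Let $a_v$ and $\mu_v$ be the sums of $f_e$ and $\mu_e$ over the edges of $W$ into $v$, and put $z_v=a_v/\mu_v$, with $0/0=0$. Let $\Pi(x,e)$ be the probability that the first edge of $W$ traversed by the walk from $x$ is $e$, and that this happens by time $\tau_S$. By the Markov property, on $W$ we have $f=f^0+a\Pi$ with $f^0\ge0$ and $\|f^0\|_1=p$.

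We claim that $\mu_e\ge\sum_x\mu_x\Pi(x,e)$. Let $J$ be the diagonal indicator matrix of $V\setminus S$, let $P'$ be $P$ with the entries in $W$ set to zero, and let $\mu_\bullet$ be the row vector $(\mu_x)_x$. The hypothesis gives $m\ge\mu_\bullet J+mP'J$. Iterating, $m\ge\mu_\bullet J\sum_{k\ge0}(P'J)^k$. Multiplying coordinate $u$ by $P_e$ proves the claim.

The function $t\mapsto t\ln(t/\mu_e)$ has derivative at most $1$ on $(0,\mu_e]$. This fact, followed by the claim and the log-sum inequality, gives
\[
\sum_{e\in W}f_e\ln\frac{f_e}{\mu_e}\le p+\sum_{e\in W}(a\Pi)_e\ln\frac{(a\Pi)_e}{\mu_e}\le p+\sum_xa_x\Pi(x,W)\ln z_x .
\]
The numbers $c_x=a_x(1-\Pi(x,W))$ sum to $p$. By Jensen's inequality,
\[
\sum_{e\in W}f_e\ln\frac{f_e}{z_v\mu_e}\le p+\sum_xc_x\ln\frac{\mu_x}{a_x}\le p+p\ln\frac Mp .
\]
Finally, $\sum_Wf_e=\sum_Wz_v\mu_e$, and $t\ln(t/t')-t+t'\ge(\sqrt t-\sqrt{t'})^2$ for $t,t'\geq0$.
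\end{proof}

\subsection{The Construction}

\paragraph{Three kinds of edges.}
At scale $j$, the \emph{region} of a state $x$ is $K_{j+3}(x)$. If the region has pivot $b$, its \emph{core} is $K_{j-4}(b)$. The state $x$ is \emph{light at scale $j$} if it lies outside the core of its region. In that case $i=\ell(x,b)$ lies in $[j-3,j+3]$ and $|K_i(x)|\ge2|K_{i-1}(x)|$. So each state is light at no more than $7\log_2n$ scales.

The two ends of an edge of scale $j$ have the same region at that scale. This defines the region, pivot and core of the edge. At most one end is in the core. The edge is an \emph{entry} if its head is in the core, an \emph{exit} if its tail is, and a \emph{side edge} otherwise.

\paragraph{Windows.}
A \emph{window} is a set of edges together with a reference. We use the following windows.
\begin{enumerate}[label=(W\arabic*),itemsep=0pt]
\item For each $j$ and each level-$j$ cluster, the side edges of scale $j$ in that cluster, with reference $nN^{j+2}\pi$.
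\item The same sets of edges with reference $G_b$, where $b$ is their common pivot.
\item For each state $b$, all entries with pivot $b$, of all scales, with reference $G_b$.
\end{enumerate}
Each edge lies in at most two windows. Each state meets $O(\log n)$ windows, because the ends of a side edge are light and the window (W3) of $b$ lies inside $A_b$. By Lemma~\ref{lem:basic}(b), the reference flow satisfies $\mu_e\le nN^4$ in every window.

\paragraph{Pieces.}
An edge of a window is \emph{faint} if $\mu_e<1/N$. Split the other edges of the window into $O(\log n)$ classes within which $\mu_e$ varies by a factor of at most two. View each class as a bipartite graph, with tails on the left and heads on the right, and partition it into \emph{pieces} by Theorem~\ref{thm:expander}. With weights $\mu$, every piece has gap $\gamma=\Omega(1/\log^2n)$.

\paragraph{Buckets.}
Form an auxiliary chain with an extra state $(v,Q)$ for each piece $Q$ and each right vertex $v$ of $Q$. For each $e=(u,v)\in Q$, reroute probability $P_e/2$ from $e$ along $u\to(v,Q)\to v$. This chain is irreducible and has $\tilde O(n)$ states. If it is stopped on hitting $S\subseteq V$, the flow from $u$ to $(v,Q)$ is $f_e/2$, where $f_e=G_S(u)P_e$.

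Apply Theorem~\ref{thm:dom} to this chain, rescale the weights into each $(v,Q)$ to have sum at most one, and average each with $1/n$. We obtain $L=\polylog n$, $L\geq1$, and numbers $q^Q_e\ge1/(2n)$ that sum to at most one over the edges of $Q$ into any $v$. For every $S$ there are $r^Q_v\ge0$ with
\begin{equation}\label{eq:dom}
f_e\le L\,q_e^Q\,(a_v^Q+r_v^Q)\quad(e\in Q),\qquad\sum_{Q,v}r_v^Q\le1,
\end{equation}
where $a_v^Q$ is the sum of $f_e$ over the edges of $Q$ into $v$. Split each piece into $O(\log n)$ \emph{buckets} according to the integer $k$ with $q^Q_e\in(2^{-k-1},2^{-k}]$.

\paragraph{The reweighting.}
We choose multipliers $s_e\ge0$ subject to four families of linear constraints on $s-\mathbf1$.
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item In each bucket, and in the set of faint edges of each window, the weights $s_e\mu_e$ have the same in-degrees and out-degrees as the weights $\mu_e$.
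\item For each $j$ and each $x$ light at scale $j$, the sum of $(s_e-1)w_e$ vanishes over the entries of scale $j$ with tail $x$, and also over the exits of scale $j$ with head $x$.
\item On the whole graph, $s_ew_e$ has the same in-degrees and out-degrees as $w_e$.
\item $s_e=1$ on a maximum-weight spanning tree, where directions are ignored.
\end{enumerate}
There are $\tilde O(n)$ constraints, and the buckets have $\tilde O(n)$ vertices in total.

For a bucket $\beta$, let $d^\beta$ be its degree vector under $\mu$, and let $D_\beta=\operatorname{diag}(d^\beta)$. Let $\chi_e$ be the signed incidence vector of $e$ in this bipartite graph. Associate with $e$ a block-diagonal matrix having one block for each bucket. The block is $\frac12\mu_eD_\beta^{-1/2}\chi_e\chi_e^\top D_\beta^{-1/2}$ if $e\in\beta$, and zero otherwise. These matrices sum to at most the identity. For $\delta\le\gamma/2$, Theorem~\ref{thm:lwz} with accuracy $\delta/2$ gives multipliers with $\tilde O(n/\delta^2)$ nonzero entries that satisfy (L1)--(L4). The off-diagonal part of each block gives
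\begin{equation}\label{eq:norm}
\Big|\sum_{e\in\beta}(s_e-1)\mu_e\,x_ux'_v\Big|\le\delta\Big(\sum_ud^\beta_ux_u^2\Big)^{1/2}\Big(\sum_vd^\beta_v(x'_v)^2\Big)^{1/2}
\end{equation}
for all vectors $x$ on the left vertices and $x'$ on the right vertices. By (L1) and \eqref{eq:norm}, every piece has gap $\gamma-\delta\ge\gamma/2$ under the weights $s_e\mu_e$.

Put $\tilde P_e=s_eP_e$, and leave the diagonal of $P$ unchanged. By (L3), $\tilde P$ is stochastic with stationary distribution $\pi$. By (L4) it is weakly connected, and hence irreducible. We continue to use the clusters and scales of $P$. Constraint (L4) gives the bound on commute times in Lemma~\ref{lem:basic}(a) for $\tilde P$. Constraints (L1) for (W1), together with (L2), preserve the total weight at each scale. Therefore Lemma~\ref{lem:basic}(a,d) holds for $\tilde P$ as well, and
\begin{equation}\label{eq:total}
\sum_{e\text{ of scale }j}|s_e-1|\,w_e\le2n^2N^{1-j}.
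\end{equation}

\subsection{The Error on Windows}

For a nonempty set $S$ with flow $f$, a function $\varphi:V\to[0,1]$ and a set of edges $W$, define
\[
\Err_S(\varphi,W)=\sum_{e\in W}(s_e-1)f_e(\varphi_v-\varphi_u),\qquad
\cV_S(\varphi)=\sum_es_ef_e(\varphi_v-\varphi_u)^2 .
\]
We write $\Err_S(\varphi)$ when $W$ is the set of all edges.

\begin{lemma}\label{lem:window}
Consider edge-disjoint windows with union $W$, in each of which $f_e\le\mu_e$. Let $\cE$ be the sum of the energies of $S$ on these windows. Then
\[
|\Err_S(\varphi,W)|\le\delta\polylog(n)\sqrt{\cE\,\big(1+\cE+\cV_S(\varphi)\big)}+2n^2/N .
\]
\end{lemma}
\begin{proof}
By (L1), the faint edges contribute at most $\sum(s_e+1)\mu_e\le2n^2/N$.

Fix a piece $Q$, with degrees $d$, in a window with reference $m$. Put $y_u=G_S(u)/m(u)$, so that $f_e=y_u\mu_e$. Let $z$ attain the energy of the window. Let $\cE_Q$ and $\cV_Q$ be the contributions of the edges of $Q$ to $\cE$ and $\cV_S(\varphi)$. Apply the gap of $Q$ to the function that equals $\sqrt y$ on the left and $\sqrt z$ on the right. Its mean $c\ge0$ satisfies
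\[
\cA_Q:=\sum_{e\in Q}\mu_e(\sqrt{y_u}-c)^2\le\cE_Q/\gamma .
\]
Let $\bar\varphi\in[0,1]$ be the degree-weighted mean of $\varphi$ over both sides of $Q$. We use the gap of the reweighted piece, then $c^2\le2y_u+2(\sqrt{y_u}-c)^2$, and then (L1), to obtain
\begin{equation}\label{eq:var}
c^2\sum_vd_v(\varphi_v-\bar\varphi)^2\le\frac2\gamma\sum_{e\in Q}s_e\mu_ec^2(\varphi_v-\varphi_u)^2\le\frac4\gamma(\cV_Q+\cA_Q).
\end{equation}

Now fix a bucket $\beta\subseteq Q$. By (L1),
\[
\Err_S(\varphi,\beta)=\sum_{e\in\beta}(s_e-1)\mu_e\,(y_u-c^2)(\varphi_v-\bar\varphi).
\]
Write $y_u-c^2=\rho_u(\sqrt{y_u}-c)$ with $\rho_u=\sqrt{y_u}+c$, and let $\rho^*_v=\max_{(u,v)\in\beta}\rho_u$. For each integer $i$, apply \eqref{eq:norm} to the tails with $2^i\le\rho_u<2^{i+1}$ and the heads with $\rho_v^*\ge2^i$. These heads include all neighbors of these tails. Sum over $i$ by the Cauchy--Schwarz inequality, using $\sum_{2^i\le\rho}4^{i+1}\le6\rho^2$. This gives
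\begin{equation}\label{eq:bucket}
|\Err_S(\varphi,\beta)|\le\delta\sqrt{\cA_Q}\,\Big(6\sum_vd_v^\beta(\rho_v^*)^2(\varphi_v-\bar\varphi)^2\Big)^{1/2}.
\end{equation}

If $\beta$ has index $k$, at most $2^{k+1}$ of its edges enter $v$, and their $\mu$-weights agree within a factor two. Hence \eqref{eq:dom} gives
\[
d^\beta_v\max_{(u,v)\in\beta}y_u\le2^{k+2}\max_{(u,v)\in\beta}f_{uv}\le4L(a_v^Q+r_v^Q).
\]
It follows that $d_v^\beta(\rho_v^*)^2\le2c^2d_v+8L(a_v^Q+r_v^Q)$. Also,
\[
a_v^Q\le2c^2d_v+2\sum_{u:(u,v)\in Q}\mu_{uv}(\sqrt{y_u}-c)^2 .
\]
By \eqref{eq:var} and $|\varphi_v-\bar\varphi|\le1$, the sum in \eqref{eq:bucket} is therefore $O(L/\gamma)\,(\cV_Q+\cA_Q+\sum_vr_v^Q)$. Sum over the $O(\log n)$ buckets of $Q$, and then over the pieces by the Cauchy--Schwarz inequality. Since $\sum_Q\cA_Q\le\cE/\gamma$ and $\sum_{Q,v}r^Q_v\le1$, the lemma follows.
\end{proof}

\subsection{The Error over All Scales}

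Fix a nonempty set $S$. Call $\varphi:V\to[0,1]$ \emph{tame} if
\begin{equation}\label{eq:tame}
|\varphi_x-\varphi_{x'}|\le2n^3N^{1+\ell(x,x')-\ell(x,S)}\qquad\text{for all }x\notin S,\ x'\in V.
\end{equation}

\begin{proposition}\label{prop:err}
Every tame $\varphi$ satisfies $|\Err_S(\varphi)|\le\delta\polylog(n)\sqrt{1+\cV_S(\varphi)}+O(n^8/N)$.
\end{proposition}

We first explain why this suffices.

\begin{proof}[Proof that Theorem~\ref{thm:main} follows from Proposition~\ref{prop:err}]
Choose $\delta=\eps/\polylog n$ so that the bound in the proposition is at most $\frac\eps4\sqrt{1+\cV_S(\varphi)}$. Then $\tilde P$ has $\tilde O(n/\eps^2)$ nonzero entries.

Fix $U\subseteq S$, and let $h_x$ be the probability that the $\tilde P$-walk from $x$ first hits $S$ in $U$. Then $|h_x-h_{x'}|$ is at most the probability that this walk hits $S$ strictly before $x'$. For $x\notin S$ this requires leaving $K_{\ell(x,S)-1}(x)$. By Lemma~\ref{lem:basic}(d) for $\tilde P$, both $h$ and $h^2$ are tame.

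Telescoping along the $P$-walk gives $\sum_ef_e(\varphi_v-\varphi_u)=\langle R_S-\lambda,\varphi\rangle$ for every $\varphi$. Moreover, $\sum_v\tilde P_{uv}(h_v-h_u)=0$ for $u\notin S$, while $f_e=0$ for $u\in S$. Since $\langle\lambda,h\rangle=\tilde R_S(U)$, we get
\[
\Err_S(h)=\tilde R_S(U)-R_S(U),\qquad
\cV_S(h)=\sum_es_ef_e(h_v^2-h_u^2)\le1+\Err_S(h^2).
\]
As $\cV_S(h^2)\le4\cV_S(h)$, the second relation gives $\cV_S(h)\le1+\frac14\sqrt{1+4\cV_S(h)}$, and so $\cV_S(h)\le2$. The first relation now gives $|\tilde R_S(U)-R_S(U)|\le\eps/2$. This holds for all $U$, so $\|\tilde R_S-R_S\|_1\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:err}]
In this proof $j$ and $b$ denote the scale and pivot of the edge $e=(u,v)$ under discussion. Call $e$ \emph{downhill} if $\ell(b,S)\le j-2$. Call a side edge \emph{active} if $\ell(u,S)\le j+2$. Both properties are constant on each window of type (W1) or (W2). We divide the edges into five classes.

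For the first three, put $\psi_x=G_S(x)/\pi_x$, so that $e$ contributes $(s_e-1)w_e\cdot\psi_u(\varphi_v-\varphi_u)$. By Lemma~\ref{lem:basic}(b,c), we have $\psi_x\le nN^{\ell(x,S)}$ and $|\psi_x-\psi_{x'}|\le nN^{\ell(x,x')}$. In each class we change $\psi_u(\varphi_v-\varphi_u)$ by at most $3n^4N^{j-2}$, after which the contributions cancel. By \eqref{eq:total}, each class then contributes $O(n^6/N)$ per scale, and $O(n^7/N)$ in total.

\smallskip\noindent\emph{1. Exits.}
Here $\ell(u,b)\le j-4$. Replace the expression by $\psi_b(\varphi_v-\varphi_b)$, which depends only on $v$ and $j$ and therefore cancels by (L2). The change is at most
\[
|\psi_u-\psi_b|+\psi_b|\varphi_u-\varphi_b|\le nN^{j-4}+2n^4N^{j-3}.
\]
We used \eqref{eq:tame} if $b\notin S$, and $\psi_b=0$ otherwise.

\smallskip\noindent\emph{2. Entries that are not downhill.}
Let $d=\ell(b,S)\ge j-1$. Then $\ell(u,S)\le d+1$ and $\ell(v,b)\le j-4$. Replace the expression by $\psi_u(\varphi_b-\varphi_u)$, which cancels by (L2). The change is at most $nN^{d+1}\cdot2n^3N^{j-3-d}=2n^4N^{j-2}$. This argument uses only the upper bound on $\psi_u$. It thus remains valid with $G_{S'}$ in place of $G_S$ for any $S'\supseteq S$, and for the entries with any chosen set of pivots.

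\smallskip\noindent\emph{3. Inactive side edges.}
Fix a representative $x$ of each level-$j$ cluster. Replace the expression by $\psi_x(\varphi_v-\varphi_u)$, which cancels by (L1) for the window (W1) of that cluster. Since $\ell(u,S)\ge j+3$, the change is at most $nN^j\cdot2n^3N^{-2}$.

\smallskip
For the last two classes we make an observation. Let $W$ be a set of edges whose regions lie inside a set $A$, and suppose that $\ell(v,S')\le j+2$ for each of them. By Lemma~\ref{lem:basic}(d), the walk from any such head $v$ first hits $S'$ inside $A$ with probability at least $1/2$. So the probability of using $W$ by time $\tau_{S'}$ is $p\le2R_{S'}(A)$. Suppose also that Lemma~\ref{lem:energy} applies to $S'$, $W$ and $m$, with $\mu_e\le nN^4$. Since $p\ln(1/p)\le p\ln N+1/N$, it gives
\begin{equation}\label{eq:local}
\cE_{S'}(W,m)\le O(\log n)\,R_{S'}(A)+1/N .
\end{equation}

\smallskip\noindent\emph{4. Active side edges that are not downhill.}
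These edges form a union of windows (W1), and $f_e\le\mu_e$ on them because $\psi_u\le nN^{j+2}$. Group the windows by scale $j$ and region $K$. A group has a common reference, which is stationary, so \eqref{eq:local} applies with $S'=S$ and $A=K$. Since $\ell(b,S)\ge j-1$, every state of $S\cap K$ is light at scale $j$. The values $R_S(K)$ therefore sum to at most $7\log_2n$ over the groups, of which there are at most $n^2$. The total energy is $O(\log^2n)$, and Lemma~\ref{lem:window} gives the required bound for this class.

\smallskip\noindent\emph{5. Downhill entries and downhill active side edges.}
For $0\le k\le\log_2n$, let $\cB_k$ be the set of pivots $b$ of downhill edges with $2^k\le|A_b|<2^{k+1}$. The sets $A_b$ for $b\in\cB_k$ are disjoint. We treat each $k$ separately, and put $S_k=S\cup\cB_k$.

We first replace $S$ by $S_k$ on the edges of this class whose pivot $b$ is in $\cB_k$. Their tails satisfy $u\in A_b$ and $\ell(u,S)\le j+2$. By the Markov property,
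\[
0\le G_S(u)-G_{S_k}(u)\le\max_{b'\in\cB_k}G_S^{b'}(u).
\]
For $b'=b$, Lemma~\ref{lem:basic}(b) gives $G_S^b(u)\le\pi_unN^{j-2}$. For $b'\ne b$, let $j'$ be the scale of a downhill edge with pivot $b'$. Then $\ell(b',S)\le j'-2$ and $K_{j'+3}(b')\subseteq A_{b'}$. By Lemma~\ref{lem:basic}(d), the walk from $b'$ reaches $u$ before $S$ with probability at most $n^3N^{-5}$. Hence
\[
G_S^{b'}(u)\le n^3N^{-5}\cdot\pi_unN^{j+2}\le\pi_unN^{j-2}.
\]
By \eqref{eq:total}, the replacement changes the error by $O(n^4/N)$.

Next, add the entries that have pivot in $\cB_k$ and are not downhill, also with the flow of $S_k$. By the last remark in class 2, this changes the error by $O(n^7/N)$.

What remains is $\Err_{S_k}(\varphi,W)$, where $W$ is a union of edge-disjoint windows (W2) and (W3). Group these by pivot. The group of $b$ has reference $G_b$. Since $b\in S_k$, we have $G_b\ge G_{S_k}$, and $G_b\ge G_bP$ outside $S_k$. All heads in the group satisfy $\ell(v,S_k)\le j+2$. So \eqref{eq:local} applies with $S'=S_k$ and $A=A_b$. These sets are disjoint, and the total energy is $O(\log n)$. Apply Lemma~\ref{lem:window} to $S_k$, and note that $\cV_{S_k}(\varphi)\le\cV_S(\varphi)$. Summing over $k$ completes the proof.
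\end{proof}

\section{Application: Sketching Markov Chain Choice Models}

\begin{definition}[\cite{bgg16}]
A \emph{Markov chain choice model} on the items $[n]$ is a Markov chain on $[n]\cup\{0\}$ with a start distribution, in which the no-purchase state $0$ is absorbing and reachable from every item. For a slate $S\subseteq[n]$, the choice distribution $C_S$ is the law of the first state visited in $S\cup\{0\}$.
\end{definition}

An \emph{$\eps$-sketch} maps each model to a bit string of fixed length, from which a decoder recovers every $C_S$ to within $\eps$ in $\ell_1$. A sparse chain is not yet a sketch, because arbitrarily small transition probabilities can affect its hitting distributions. The next lemma, proved in Appendix~\ref{app:encode}, deals with this.

\begin{lemma}\label{lem:encode}
An irreducible chain with $n$ states and $m$ transitions, together with its start distribution, can be encoded in $O(m\log n)$ bits so that every hitting distribution can be recovered with $\ell_1$-error $O(n^{-2})$.
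\end{lemma}

\begin{theorem}\label{thm:bits}
For $n^{-1/2}\le\eps\le1/25$, Markov chain choice models on $n$ items have an $\eps$-sketch of $\tilde O(n/\eps^2)$ bits, and every $\eps$-sketch has $\Omega(n/\eps^2)$ bits.
\end{theorem}
\begin{proof}
Let state $0$ move to a uniformly random item. The chain becomes irreducible, and $C_S=R_{S\cup\{0\}}$. Theorem~\ref{thm:main} and Lemma~\ref{lem:encode} give the upper bound.

For the lower bound we use a packing argument. Let $d=\lfloor1/(600\eps^2)\rfloor\geq1$, and take $\lfloor n/(2d)\rfloor$ disjoint copies of $K_{d,d}$. Let $m=\Theta(n)$ be the number of left vertices. For an assignment $x\in\{0,1\}^{md}$ of bits to the edges, start at a uniformly random left vertex $u$, and move to a neighbor $v$ with probability $x_{uv}/d$. All remaining probability goes to $0$. Let $U$ be a set of left vertices. On the slate $[n]\setminus U$, a right vertex $v$ is chosen with probability $\sum_{u\in U}x_{uv}/(md)$.

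By the Gilbert--Varshamov bound, there are $2^{\Omega(md)}$ assignments at pairwise Hamming distance at least $md/4$. Take two of them, $x$ and $x'$, which differ on $c_v\le d$ edges at $v$. For a uniformly random $U$, Khintchine's inequality gives
\[
\E\Big|\sum_{u\in U}(x_{uv}-x'_{uv})\Big|\ge\frac{\sqrt{c_v}}{2\sqrt2}\ge\frac{c_v}{2\sqrt{2d}} .
\]
Summing over $v$, on some slate the two models are at $\ell_1$-distance at least $1/(8\sqrt{2d})>2\eps$. They need different sketches, so $\Omega(md)=\Omega(n/\eps^2)$ bits are necessary.
\end{proof}

Combined with Lemma~\ref{lem:encode}, the lower bound shows that Theorem~\ref{thm:main} needs $\Omega(n/(\eps^2\log n))$ transitions in the worst case, in this range of $\eps$.

\section{Application: Intersection Profiles of Walks}

In a Markov chain choice model, let $T$ be the set of items visited before $0$ when nothing is offered. Its intersection profile $F(S)=\Pr[T\cap S\ne\varnothing]=\sum_{i\in S}C_S(i)$ is the probability of a purchase from $S$. Since Theorem~\ref{thm:main} places no restriction on hitting times, we can restart the walk until a rare purchase occurs. This turns additive error into relative error.

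\begin{theorem}\label{thm:relative}
For every Markov chain choice model on $n$ items and every $\eps\in(0,1)$, there is a model with the same start distribution and $\tilde O(n/\eps^2)$ transitions such that
\[
\sum_{i\in S}|\tilde C_S(i)-C_S(i)|\le\eps F(S)\qquad\text{for all }S\subseteq[n].
\]
In particular, $|\tilde F(S)-F(S)|\le\eps F(S)$ for all $S$.
\end{theorem}
\begin{proof}
Items that are never visited can be sent directly to $0$ and ignored, so assume $p_i=F(\{i\})>0$ for all $i$. For each state $x$ with $\lambda_x>0$, add a state $x'$ that moves to $x$. For each item $i$, add a state $z_i$ that moves to $0$. From $0$, move to the states $x'$ and $z_i$ with probabilities proportional to $\lambda_x$ and $p_i$. The resulting chain is irreducible. Apply Theorem~\ref{thm:main} to it, with start state $0$ and error $\eps'$.

Each added state has a single incoming transition, and the stationary distribution is preserved. So the transitions out of $0$ are unchanged. The new transitions out of the items thus define a choice model with start distribution $\lambda$, and the sparsified chain arises from this model by the same construction.

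For nonempty $S\subseteq[n]$, the hitting distribution on $S$ is $(C_S(i)/F(S))_{i\in S}$, and it is preserved to within $\eps'$. Since $\max_{i\in S}p_i\le F(S)\le\sum_{i\in S}p_i$, some $U\subseteq S$ has $p:=\sum_{i\in U}p_i\in[F(S),2F(S)]$. The probability of hitting $S$ before $\{z_i:i\in U\}$ is
\[
\frac{F(S)}{F(S)+p}\in\Big[\frac13,\frac12\Big],
\]
and it too is preserved to within $\eps'$. Hence $\tilde F(S)=(1\pm O(\eps'))F(S)$. Taking $\eps'$ to be a small constant multiple of $\eps$ proves the theorem.
\end{proof}

\section{Application: Representing RUMs with Latent States}

A RUM on $[n]$ is a distribution over permutations, and it selects the highest-ranked item of each slate. A \emph{latent-state model} on $[n]$ is an irreducible chain with a start distribution in which some states are labeled by items, each item labeling at least one state. It selects the first label encountered that belongs to the slate.

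\begin{theorem}\label{thm:latent}
Let $k(n)$ be the least $k$ such that every RUM on $[n]$ is approximated on all nonempty slates, with $\ell_\infty$-error at most $0.02$, by a latent-state model with at most $k$ states. Then $n^2/\polylog n\le k(n)\le O(n^2)$.
\end{theorem}
\begin{proof}
By~\cite{ckt21}, a mixture of $O(n)$ permutations achieves this error. Represent each permutation by a path of $n$ labeled states that leaves from, and returns to, a common start state. This gives the upper bound.

Conversely, the choice distribution on a slate is the image, under the labeling, of the hitting distribution on the states with labels in the slate. By Theorem~\ref{thm:main} and Lemma~\ref{lem:encode}, a model with $k\ge n$ states can be stored with its labels in $k\polylog k$ bits, with additional error $0.02$. This gives a sketch of all RUMs with $\ell_\infty$-error $0.04$. By~\cite{cgkptt26}, any such sketch with error at most $0.05$ has $\Omega(n^2)$ bits.
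\end{proof}

\section{Conclusions and Future Work}

The quadratic lower bounds for intersection profiles and RUMs do not extend to memoryless walks. For a fixed start distribution, all hitting distributions of an irreducible chain are preserved by $\tilde O(n/\eps^2)$ of its transitions, whatever its time scales.

We did not optimize the logarithmic factors, and the exponent that our proof gives is large. Do $O(n/\eps^2)$ transitions suffice? We also did not bound the time needed to find the weights of Theorem~\ref{thm:dom}. Can the sparsifier be computed in time nearly linear in the number of transitions?

\begin{thebibliography}{99}\small
\bibitem{appsv23} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and S.~Vadhan. Singular value approximation and sparsifying random walks on directed graphs. In \emph{FOCS}, 2023. arXiv:2301.13541.
\bibitem{af} D.~Aldous and J.~Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
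\bibitem{bss12} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{bk96} A.~Bencz\'ur and D.~Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{STOC}, 1996.
\bibitem{bdky15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 2015.
\bibitem{b16} G.~Berbeglia. Discrete choice models based on random walks. \emph{Oper. Res. Lett.}, 2016.
\bibitem{bgg16} J.~Blanchet, G.~Gallego, and V.~Goyal. A Markov chain approximation to choice modeling. \emph{Oper. Res.}, 2016.
\bibitem{cgkptt26} F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, E.~Tani, and A.~Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.
\bibitem{ckt21} F.~Chierichetti, R.~Kumar, and A.~Tomkins. Light RUMs. In \emph{ICML}, 2021.
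\bibitem{ckpprsv17} M.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{STOC}, 2017.
\bibitem{fw} M.~Freidlin and A.~Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
\bibitem{hj} R.~Horn and C.~Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.
\bibitem{jrt24} A.~Jambulapati, V.~Reis, and K.~Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In \emph{SODA}, 2024.
\bibitem{kvv04} R.~Kannan, S.~Vempala, and A.~Vetta. On clusterings: Good, bad and spectral. \emph{J. ACM}, 2004.
\bibitem{lwz24} L.~C. Lau, R.~Wang, and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. In \emph{SOSA}, 2025. arXiv:2408.06146.
\bibitem{lmtu16} E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman. Space lower bounds for itemset frequency sketches. In \emph{PODS}, 2016.
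\bibitem{pszz26} R.~Peng, S.~Sachdeva, P.~Zhang, and Y.~Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.
\bibitem{rr20} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{SODA}, 2020.
\bibitem{st83} D.~Sleator and R.~Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 1983.
\bibitem{st11} D.~Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 2011.
\end{thebibliography}

\appendix
\section{Missing Proof of Lemma~\ref{lem:encode}}\label{app:encode}

Loops do not affect hitting distributions, so it suffices to store approximate edge weights. An \emph{$S$-forest} is an acyclic choice of one outgoing edge at each state outside $S$. Its weight is the product of its edge weights. We use the forest formula~\cite[Chapter 6]{fw}, which holds for any positive weights on a strongly connected graph. If the walk moves in proportion to the weights and starts at $x$, then its first state in $S$ is distributed as the root of $x$ in an $S$-forest drawn in proportion to its weight.

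Start with the weights $w_e=\pi_uP_e$. Every $S$-forest is a spanning tree of the undirected multigraph obtained by contracting $S$. Let $T^*$ be a maximum spanning tree of this multigraph, and let $Z^*$ be the product of its weights. The total weight of the $S$-forests is the determinant of the directed Laplacian restricted to $V\setminus S$. Since in-degrees equal out-degrees, the symmetric part of this matrix is the restricted undirected Laplacian with weights $w_e/2$, which is positive definite. By the Ostrowski--Taussky inequality~\cite[Section 7.8]{hj}, the determinant is at least that of the symmetric part. By the matrix-tree theorem, it is therefore at least $2^{-n}Z^*$.

Put $\Lambda=(2n)^nn^2$. Sort all edge weights, and cut the list into groups wherever two consecutive weights have ratio greater than $\Lambda$. Rescale the groups so that each of these ratios becomes exactly $\Lambda$. This operation does not depend on $S$. It preserves the order of the weights, and so it preserves $T^*$.

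Call a forest \emph{full} if it has as many edges in each group as $T^*$ does. The ratio of the weight of a full forest to that of $T^*$ is unchanged by the rescaling. The sorted weights of any spanning tree are bounded termwise by those of $T^*$. So for a forest that is not full, this ratio is at most $1/\Lambda$, both before and after rescaling. There are at most $n^n$ forests. Relative to $T^*$, those that are not full thus have total weight at most $2^{-n}n^{-2}$, and the full ones have total weight at least $2^{-n}(1-n^{-2})$, under both sets of weights. The two distributions on forests are consequently $O(n^{-2})$ apart.

The rescaled weights lie within a factor $\Lambda^m$ of each other. Normalize the largest to $1$, and round each to a power of $1+n^{-3}$. This changes the weight of every forest by a factor $1\pm O(n^{-2})$. The exponents are bounded by a polynomial in $n$, so each edge takes $O(\log n)$ bits. Finally, round the entries of $\lambda$ to multiples of $n^{-3}$. This takes $O(n\log n)=O(m\log n)$ bits and adds error $O(n^{-2})$. \qed

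\end{document}
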